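# Combinatorial Partial Monitoring beyond the Mean Outcome: Ridge Observers and the Price of Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial partial monitoring, the player sees a linear image of a random outcome in $[0,1]^n$. Existing algorithms for this model require expected rewards to depend only on the mean outcome. We ask what linear feedback can achieve without this requirement, for finitely many actions, Lipschitz rewards and an arbitrary outcome distribution. Sublinear regret is possible exactly when the game has a *ridge observer set*, a condition expressed by differential equations. The regret is then controlled by the *overlap* $\kappa$ of this set, the largest number of its feedback matrices whose row spaces share a nonzero vector. We obtain regret $O(T^{2/3})$ for $\kappa=1$, $O((T\log T)^{2/3})$ for $\kappa=2$, and $O(T^{1-1/(2\kappa-1)})$ for $\kappa\ge3$, with game-dependent constants. Each rate, including the logarithm, is the exact minimax rate of a game with $n=3$. The same algorithm has $O(\log T)$ regret when the optimal action is unique. The main tool is a sharp stability theorem for sums of ridge functions. We also determine which increasing Lipschitz utilities of social welfare a crowdsourcing platform can optimize from aggregate reports.

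## 1. Introduction

A player in a stochastic partial monitoring game repeatedly chooses an action while the environment draws a hidden outcome from a fixed distribution. She collects a reward that she may never see, and she observes a signal that may say little about it. Her *regret* after $T$ steps is her expected shortfall against the best fixed action.

Lin et al. (2014) introduced a version of this game for combinatorial applications. The outcome is a vector $v\in[0,1]^n$, and action $x$ reveals $M_xv$ for a known matrix $M_x$. Their GCB algorithm explores a *global observer set*, that is, a set of actions whose stacked matrices have rank $n$, and attains regret $\tilde O(T^{2/3})$. Rewards may be nonlinear, but their expectations must be functions of $\mathbb E[v]$.

If the outcome distribution is unrestricted, this assumption forces rewards to be affine. Yet the feedback says much more than the mean, since repeating $x$ reveals the entire law of $M_xv$. Consider a crowdsourcing platform that is averse to bad days, and whose workers perform in correlated ways. Its objective is not a function of the mean performances, but it might still be determined by the laws of the reported totals.

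We therefore ask which rewards can be optimized from linear feedback, and at what rate. In finite games, sublinear regret implies regret $O(T^{2/3})$. Here the answer turns on a quantity that plays no role in estimating means: *how many observers see the same linear statistic*. We call it the overlap. For Lipschitz rewards we prove the following.

| Overlap of the observer set | Largest possible order of the minimax regret |
|---|---|
| $\kappa=1$ | $T^{2/3}$ |
| $\kappa=2$ | $(T\log T)^{2/3}$ |
| $\kappa\ge3$ | $T^{(2\kappa-2)/(2\kappa-1)}$ |

The dimension and the number of observers affect only the constants. In particular, every learnable game with scalar feedback has regret $O(T^{2/3})$, and no game has a rate such as $T/\log T$.

Our contributions are (a) a criterion for learnability; (b) a sharp bound on the size of the summands needed to approximate a function by ridge functions, for arbitrary matrices; (c) an algorithm attaining the rates above, with matching examples; and (d) a characterization of the learnable utilities in crowdsourcing.

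Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm and the bounds, Section 5 treats crowdsourcing, and Section 6 lists open problems. The supplementary material contains the proofs for Sections 3 and 4.

## 2. Related Work

Finite games have regret $0$, $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2014). The condition separating the last class from the others goes back to Piccolboni & Schindelhauer (2001), whose indistinguishability argument we adapt. Kirschner et al. (2020) obtain the same four rates, up to logarithms, for finitely many actions when rewards and mean observations are linear in a finite-dimensional parameter. Chaudhuri & Tewari (2016) improve on GCB in several ways but keep the assumption on the mean.

The closest result for infinite outcome spaces is due to Lattimore (2022). He expresses the regret exponent of any finite-action game through an information ratio, and constructs games with every exponent in $[1/2,1]$. Unusual exponents are therefore not new in themselves. That formula is an optimization over priors on outcome distributions, and it leaves open what linear feedback permits. We give an explicit answer that is tight up to constant factors.

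Another line of work studies *ridge functions* $g(Mv)$ (Pinkus, 2015). Describing the closure of their sums through the polynomials that vanish on the row spaces is classical (Lin & Pinkus, 1993; see also Ehrenpreis, 1970). Boman (1984) showed that such sums need not form a closed subspace of $L^p$ on convex domains of dimension at least three, and our lower bounds exploit an instability of this kind. For scalar ridge functions, Konyagin & Kuleshov (2016) bound the growth of summands near the boundary, and Aliev & Ismailov (2020) study their smoothness. We know of no earlier sharp bound on the instability for arbitrary matrices.

Our proof rests on the regularity theorem of Derksen & Sidman (2002). Complexes indexed by subarrangements and having finite-length homology appear in Derksen (2007). We also borrow the averaged Poincaré operator (Costabel & McIntosh, 2010) and barycentric spanners (Awerbuch & Kleinberg, 2008).

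## 3. Model and Definitions

A game consists of a finite action set $\mathcal X$, a reward function $r:\mathcal X\times[0,1]^n\to\mathbb R$, and matrices $M_x$ with $n$ columns, not all zero. These are known to the player. The environment fixes an arbitrary unknown Borel distribution $p$ on $[0,1]^n$. At each time $t$:

1. The environment draws $v(t)\sim p$ independently of the past.
2. The player chooses $x(t)$.
3. She gains $r(x(t),v(t))$ and observes only $M_{x(t)}v(t)$.

With $\bar r(x,p)=\int r(x,v)\,dp(v)$, the regret is
$$R(T)=T\max_x\bar r(x,p)-\sum_{t\le T}\mathbb E\,\bar r(x(t),p).$$
The minimax regret $R^*(T)$ is the infimum over algorithms of $\sup_pR(T)$. A game is *learnable* if $R^*(T)=o(T)$.

Fix an inclusion-minimal set $\mathcal X_0\subseteq\mathcal X$ that contains an optimal action for every $p$. We assume $|\mathcal X_0|\ge2$, since otherwise zero regret is attainable.

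### 3.1. Assumptions

Throughout, each $r(x,\cdot)$ is $L$-Lipschitz and bounded by $L$ in absolute value.

Let $V_x$ be the row space of $M_x$. For a nonempty set $\sigma$ of actions with nonzero matrices, let $I_\sigma$ be the homogeneous ideal of real polynomials that vanish on $\bigcup_{x\in\sigma}V_x$. Write $q(D)$ for $q(\partial_1,\dots,\partial_n)$.

**Definition 3.1 (Ridge observer set).** A function $f$ is *$\sigma$-observable* if $q(D)f=0$ on $(0,1)^n$, in the sense of distributions, for all $q\in I_\sigma$. The set $\sigma$ is a *ridge observer set* if $r(x,\cdot)-r(x',\cdot)$ is $\sigma$-observable for all $x,x'\in\mathcal X_0$.

Every sum $\sum_{x\in\sigma}g_x(M_xv)$ with bounded Borel $g_x$ is $\sigma$-observable, and so is every uniform limit of such sums. Theorem 4.1 gives the converse for Lipschitz functions.

**Definition 3.2 (Overlap).** The *overlap* of $\sigma$ is $\kappa=\max_{\zeta\ne0}|\{x\in\sigma:\zeta\in V_x\}|$.

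Our algorithm assumes that a ridge observer set exists. This assumption is necessary.

**Theorem 3.3.** *A game with no ridge observer set has $R^*(T)=\Omega(T)$.*

### 3.2. Relationship with the mean-based model

Suppose that $\bar r(x,p)$ depends only on the mean of $p$, for all $p$. Comparing $p$ with the point mass at its mean shows that $r(x,\cdot)$ is affine. For affine rewards, every global observer set, with any zero matrices removed, is a ridge observer set. For Lipschitz rewards, full rank implies neither learnability (Section 5) nor the rate $T^{2/3}$ in learnable games (Theorem 4.4).

## 4. Learning Algorithm RCB

GCB inverts the stacked feedback matrix, and one constant bounds the error of this inversion. In our setting a bounded inverse need not exist, so we must trade bias against variance. Define
$$b_1(h)=1,\qquad b_2(h)=\ln(1/h),\qquad b_\kappa(h)=h^{2-\kappa}\quad(\kappa\ge3).$$

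**Theorem 4.1 (Stable ridge decomposition).** *Let $\sigma$ have matrices $M_1,\dots,M_k$ and overlap $\kappa$. There is a constant $C$, depending only on these matrices, with the following property. Let $f$ be $\sigma$-observable, $L$-Lipschitz and bounded by $L$. For every $h\in(0,1/4]$ there are Borel functions $g_1,\dots,g_k$ such that*
$$\sup_{v\in[0,1]^n}\Big|f(v)-\sum_ig_i(M_iv)\Big|\le CLh,\qquad \max_i\|g_i\|_\infty\le CL\,b_\kappa(h).$$
*If $f$ also has continuous derivatives up to order $\kappa$ on $(0,1)^n$, all bounded by $L$, then $b_\kappa(h)$ can be replaced by $1$.*

Fix a ridge observer set $\sigma$ and an action $x_0\in\mathcal X_0$. For $x\in\mathcal X_0$, let $g^h_{x,i}$ be the functions that the theorem provides for $r(x,\cdot)-r(x_0,\cdot)$. For $\tau\ge1$ put $h(\tau)=\frac14\tau^{-1/\max(2,\,2\kappa-2)}$ and
$$\varepsilon(\tau)=\begin{cases}\tau^{-1/2}&\kappa=1,\\ \tau^{-1/2}\ln(8\tau)&\kappa=2,\\ \tau^{-1/(2\kappa-2)}&\kappa\ge3.\end{cases}$$
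The function $\varepsilon$ is decreasing, and $h(\tau)+b_\kappa(h(\tau))/\sqrt\tau=O(\varepsilon(\tau))$.

A *round* plays each action of $\sigma$ once. Let $y_{j,i}$ be the feedback of observer $i$ in round $j$. We may regard the feedback of all rounds as drawn in advance. For $1\le\lambda\le\ell$, we estimate $F(x)=\bar r(x,p)-\bar r(x_0,p)$ by
$$\hat F_{\ell,\lambda}(x)=\frac1\ell\sum_{j\le\ell}\sum_{i\le k}g_{x,i}^{h(\ell/\lambda)}(y_{j,i}).$$
Let $E_{\ell,\lambda}=\max_{x\in\mathcal X_0}|\hat F_{\ell,\lambda}(x)-F(x)|$. Theorem 4.1, Hoeffding's inequality and a union bound give
$$\Pr\big[E_{\ell,\lambda}>\beta\,\varepsilon(\ell/\lambda)\sqrt{u/\lambda}\,\big]\le2e^{-u}\qquad(u\ge\lambda),\tag{1}$$
where $\beta=C'L\sqrt{1+\ln|\mathcal X|}$ and $C'$ depends only on the matrices of $\sigma$.

The Ridge Confidence Bound algorithm keeps the two exploitation tests of GCB and applies them to these estimates. Set $\lambda_t=3\ln(t+1)$, and let $\ell_t$ be the least positive integer with $\ell_t\ge t\,\varepsilon(\ell_t)$.

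**Algorithm 1 (RCB).** Start with $\ell=0$ completed rounds. At each time $t$ at which no round is in progress:

1. If $\ell\ge\lambda_t$ and one action leads all others in $\mathcal X_0$ by more than $2\beta\varepsilon(\ell/\lambda_t)$ under $\hat F_{\ell,\lambda_t}$, play it.
2. Otherwise, if $\ell\ge\ell_t$, play a maximizer of $\hat F_{\ell,1}$.
3. Otherwise, play one round and increase $\ell$ by one.

### 4.1. Results on Regret Bound

Let
$$\Gamma_1(T)=T^{2/3},\qquad\Gamma_2(T)=(T\ln T)^{2/3},\qquad\Gamma_\kappa(T)=T^{\frac{2\kappa-2}{2\kappa-1}}\quad(\kappa\ge3).$$
Then $\ell_t=\Theta(\Gamma_\kappa(t))$.

**Theorem 4.2 (Distribution-independent bound).** *Given a ridge observer set of size $k$ and overlap $\kappa$, RCB satisfies, for every $p$,*
$$R(T)\le2L(k\ell_T+2)+4\beta\sum_{t\le T}\frac{\ell_t}{t}=O(\Gamma_\kappa(T)).$$

For $\Delta>0$, let $\tau_\Delta$ be the least $\tau\ge1$ with $5\beta\varepsilon(\tau)\le\Delta$. As $\Delta\to0$, it has order $\Delta^{-2}$, $\Delta^{-2}\ln^2(1/\Delta)$ and $\Delta^{2-2\kappa}$ in the three cases. Let $t_\Delta$ be the number of times $t$ with $\ell_t<\tau_\Delta\lambda_t$, which is finite.

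**Theorem 4.3 (Distribution-dependent bound).** *Suppose in addition that, under $p$, one action of $\mathcal X_0$ beats the others in $\mathcal X_0$ by at least $\Delta>0$. Then*
$$R(T)\le2L\big[k(3\tau_\Delta\ln(T+1)+3)+t_\Delta\big].$$

**Theorem 4.4 (Tightness).** *For every $\kappa\ge1$ there is a game with $n=3$ that has a ridge observer set of overlap $\kappa$ and stacked rank $3$, and satisfies the following.*

*(a) $R^*(T)=\Theta(\Gamma_\kappa(T))$.*

*(b) Suppose an algorithm has regret $T^{o(1)}$ whenever the optimal action is unique. Then $\liminf_T R(T)/\ln T=\Omega(\tau_\Delta)$ on a family of distributions whose gaps $\Delta$ tend to zero.*

*Moreover, for $\kappa\ge3$ and every $\gamma\in[\frac23,\frac{2\kappa-2}{2\kappa-1}]$, another Lipschitz reward with the same matrices gives $R^*(T)=\Theta(T^\gamma)$.*

Theorems 3.3 and 4.2 show that the minimax regret is either linear or polynomially smaller than $T$. The classical bound $O(T^{2/3})$ survives for learnable games in two cases. If every matrix has one row, we keep one observer per row space and obtain $\kappa=1$. If the rewards have bounded continuous derivatives up to order $\kappa$, the last part of Theorem 4.1 lets us run RCB with the parameters for $\kappa=1$.

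These bounds are worst-case over games of a given overlap, and individual games can be easier. We make no claim about running time, and $C$ may be large for ill-conditioned matrices.

## 5. Crowdsourcing Application

Following Lin et al. (2014), a platform matches $N$ workers to $M\ge N$ tasks. The outcome $v\in[0,1]^{NM}$ lists the performances of all worker-task pairs. Actions are matchings, which we identify with their indicator vectors. We take the reward to be $u(x\cdot v)$, where the utility $u:[0,N]\to\mathbb R$ is Lipschitz and strictly increasing. We may take $\mathcal X_0$ to be the matchings of size $N$: they dominate the rest, and each such $x$ is uniquely optimal when $v=x$.

Let $\mathcal S\subseteq\{1,\dots,N-1\}$ be a set of $m\ge1$ permitted group sizes. Each matching whose size is in $\mathcal S$ reports its total performance. Any other action reports nothing, or the total of one submatching whose size is in $\mathcal S$. Lin et al. use a single size.

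**Theorem 5.1.** *This game is learnable if and only if $u$ is a polynomial of degree at most $m$. In that case, feedback from at most $(NM)^m$ actions suffices for regret $(NM)^{O(m)}\|u\|_\infty T^{2/3}$.*

Thus a platform that uses one group size cannot even optimize a quadratic utility, however many groups report. Each additional size buys exactly one degree.

*Proof.* Choose $x,x'\in\mathcal X_0$ and a pair $e\in x\setminus x'$. The homogeneous polynomial
$$q(\zeta)=\zeta_e\prod_{s\in\mathcal S}\Big(\sum_{e'}\zeta_{e'}-s\zeta_e\Big)$$
vanishes on every feedback row. Also $q(x')=0$ and $q(x)=\prod_s(N-s)\ne0$. Since
$$q(D)\,[u(x\cdot v)-u(x'\cdot v)]=q(x)\,u^{(m+1)}(x\cdot v),$$
Theorem 3.3 shows that learnability forces $u^{(m+1)}=0$ on $(0,N)$.

Conversely, let $u$ have degree at most $m$, and subtract a constant so that $u(0)=0$. The Lagrange weights
$$a_s=\frac Ns\prod_{s'\in\mathcal S\setminus\{s\}}\frac{N-s'}{s-s'}$$
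satisfy $|a_s|\le N^m$. They also satisfy $\sum_sa_sP(s)=P(N)$ for every polynomial $P$ of degree at most $m$ with $P(0)=0$.

Let $E_s$ be a uniformly random $s$-subset of $x\in\mathcal X_0$. A fixed subset of $x$ of size $j\in[1,m]$ lies in $E_s$ with probability $\binom sj/\binom Nj$. This is such a polynomial in $s$, and its value at $N$ is $1$. Expanding into monomials gives
$$u(x\cdot v)=\sum_{s\in\mathcal S}a_s\,\mathbb E\,u(E_s\cdot v).\tag{2}$$

For a matching $E$, the function $v\mapsto u(E\cdot v)$ depends linearly on the vector $\xi_E=(\mathbf 1[B\subseteq E])_{1\le|B|\le m}$, which has at most $(NM)^m$ entries. Among matchings with size in $\mathcal S$, choose a set $\sigma$ whose vectors $\xi_E$ form a maximum-volume basis of the span. By Cramer's rule, all the other vectors have coefficients in $[-1,1]$ in this basis.

Substituting in (2) gives an exact decomposition over $\sigma$, with summands bounded by $mN^m\|u\|_\infty$. So (1) holds with $\kappa=1$ and $\beta=(NM)^{O(m)}\|u\|_\infty$, and the proof of Theorem 4.2 applies. ∎

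## 6. Future Work

We do not know how to read the exact rate of an individual game from its matrices and rewards. Our hard instances concentrate near an edge of the cube, so other outcome sets may permit better bounds. It also remains to find combinatorial families with nonlinear rewards for which both the decomposition and the offline optimization take polynomial time.

# Supplementary Material

## A. Proof of Theorem 4.1

We first smooth $f$ at scale $h$. We then encode the splitting problem as a system of differential forms, one family for each set $S$ of observers. The forms attached to $S$ involve at most $|S|-1$ derivatives. Sets whose row spaces share no nonzero vector are eliminated by averaging. The remaining sets have size at most $\kappa$, and we integrate their forms along fibers.

Let $W_i=\ker M_i$, so $W_i\ne\mathbb R^n$. If some $W_i=0$, then $f$ is already a function of $M_iv$, so assume otherwise. Constants $C$ depend only on the matrices.

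Let $P=\mathbb R[\zeta_1,\dots,\zeta_n]$. Identify a vector $w$ with the linear form $\langle w,\zeta\rangle$, so that $w(D)=\partial_w$. Then $I:=I_\sigma=\bigcap_iW_iP$. For nonempty $S\subseteq[k]$ put
$$W_S=\sum_{i\in S}W_i,\qquad P_S=\operatorname{Sym}(W_S)\subseteq P,\qquad J_S=\bigcap_{i\in S}W_iP_S.$$
For $U\subseteq S$, the rings $P_S$ and $P$ are free over $P_U$. Extension of scalars therefore preserves exact sequences and finite intersections of ideals.

### A.1. A resolution with small degrees

We use two published facts about a polynomial ring with irrelevant ideal $\mathfrak m$.

- A finitely generated graded module $N$ has regularity at most $\rho$ exactly when its local cohomology $H^b_{\mathfrak m}(N)$ vanishes in degrees above $\rho-b$ for all $b$ (Eisenbud, 2005, Chapter 4).
- An intersection of $s$ ideals generated by linear forms has regularity at most $s$ (Derksen & Sidman, 2002, Theorem 2.1).

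The second fact gives $\operatorname{reg}(P_S/J_S)\le|S|-1$.

**Lemma A.1.** *There are finite-dimensional graded $P_S$-modules $A_S^j$ for $j\ge0$, and degree-preserving $P_U$-linear maps $\phi_{SU}:A_U^j\to A_S^{j+1}$ for $U\subseteq S$, with the following properties.*

*(a) $A^0_{\{i\}}=\mathbb Re_i$ lies in degree zero, and $A_S^0=0$ for $|S|\ge2$. The module $A_S^j$ is zero outside degrees $0,\dots,|S|-1-j$.*

*(b) For each $S$, the sequence*
$$X_S:\quad0\to P_S/J_S\to\bigoplus_{U\subseteq S}P_S\otimes_{P_U}A_U^0\to\bigoplus_{U\subseteq S}P_S\otimes_{P_U}A_U^1\to\cdots$$
*is an exact complex. Its first map sends $1$ to $\sum_{i\in S}e_i$, and the other maps are induced by $\phi$.*

*Proof.* We induct on $|S|$. Singletons are immediate.

Let $|S|\ge2$. Define $Y$ like $X_S$, but with sums over $U\subsetneq S$ only, and place $P_S/J_S$ in position $-1$. For each $U\subsetneq S$, the projection $Y\to P_S\otimes_{P_U}X_U$ commutes with the maps. Hence $Y$ is a complex. By the definition of $J_S$, we have $H^{-1}(Y)=0$.

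*The cohomology of $Y$ has finite length.* Let $\mathfrak p\ne\mathfrak m$ be a prime of $P_S$, and let $U=\{i\in S:W_i\subseteq\mathfrak p\}$. Then $U\ne S$. If $U'\not\subseteq U$, some $w\in W_{U'}$ lies outside $\mathfrak p$. This $w$ acts nilpotently on $P_S\otimes_{P_{U'}}A^j_{U'}$, so that summand vanishes after localization at $\mathfrak p$.

Moreover, $(W_iP_S)_{\mathfrak p}$ is the unit ideal for $i\notin U$. Thus $Y_{\mathfrak p}=(P_S\otimes X_U)_{\mathfrak p}$, or $Y_{\mathfrak p}=0$ if $U$ is empty. In both cases $Y_{\mathfrak p}$ is exact, which proves the claim.

*The cohomology has small degree.* Put $c=|S|-2$. For $U\subsetneq S$, the module $P_S\otimes_{P_U}A_U^a$ has a filtration by copies of $P_S/W_UP_S$ generated in degrees at most $|U|-1-a$. So $\operatorname{reg}Y^a\le c-a$ for $a\ge0$. The same bound holds for $a=-1$ by the Derksen–Sidman theorem.

Since the cohomology of $Y$ has finite length, it equals the local hypercohomology of $Y$. Hence there is a spectral sequence $H^b_{\mathfrak m}(Y^a)\Rightarrow H^{a+b}(Y)$. It gives
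$$H^j(Y)_d=0\quad\text{whenever }j+d>c.\tag{3}$$

*Truncation.* Form $\bar Y$ by deleting $Y^{-1}$ and dividing $Y^0$ by its image. This does not change the cohomology. Define $Z^j_d\subseteq\bar Y^j_d$ to be

- the whole space if $j+d>c$;
- a linear complement of the cocycles if $j+d=c$;
- zero if $j+d<c$.

Both the differential and multiplication by a linear form raise $j+d$, so $Z$ is a subcomplex of $P_S$-modules. By (3), $Z$ is exact. Hence $Y\to Q:=\bar Y/Z$ is a quasi-isomorphism, and $Q^j$ lies in degrees $0,\dots,c-j$.

Set $A_S^{j+1}=Q^j$. For $U\subsetneq S$, let $\phi_{SU}(a)$ be the class of $1\otimes a$. Let $\phi_{SS}$ be minus the differential of $Q$. Then (a) holds. The sequence $X_S$ is a shifted mapping cone of $Y\to Q$, so it is exact. ∎

### A.2. A free complex

Let
$$K^{j,p}=\bigoplus_SP\otimes_{\mathbb R}\Lambda^pW_S\otimes_{\mathbb R}A_S^j,$$
graded by $\deg q+p+\deg a$ on $q\otimes\mathbf w\otimes a$. For $\mathbf w=w_0\wedge\dots\wedge w_p$, let $\mathbf w_{\hat l}$ denote the product with $w_l$ omitted. Define
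$$\partial(q\otimes\mathbf w\otimes a)=\sum_l(-1)^l\big(w_lq\otimes\mathbf w_{\hat l}\otimes a-q\otimes\mathbf w_{\hat l}\otimes w_la\big).$$
For fixed $j$, this is a free resolution of $\bigoplus_SP\otimes_{P_S}A_S^j$. Indeed, filtering $A_S^j$ by degree reduces exactness to that of the ordinary Koszul complex.

The maps $\phi_{SU}$ and the inclusions $\Lambda^pW_U\subseteq\Lambda^pW_S$ define $\phi:K^{j,p}\to K^{j+1,p}$. We have $\phi^2=0$ and $\phi\partial=\partial\phi$. Let $K$ be the total complex, with $K^{j,p}$ in position $j-p$ and differential $\partial+(-1)^p\phi$.

By Lemma A.1(b) for $S=[k]$, the only cohomology of $K$ is $H^0(K)=P/I$. The class of $1$ is represented by $e=\sum_i1\otimes1\otimes e_i$, and $\phi e=0$.

The complex $K$ is bounded, free, and exact in positive positions. Splitting it from the right shows that the cocycles in $K^0$ form a graded direct summand. So there is a degree-preserving $P$-linear map
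$$\pi:K^0\to P/I$$
that vanishes on coboundaries and satisfies $\pi(e)=1$.

### A.3. Smoothing, and the associated forms

Fix a smooth probability density $\rho$ supported in $[\frac13,\frac23]^n$. On $\Omega=(-\frac h4,1+\frac h4)^n$ define
$$f_h(v)=\int f((1-h)v+hb)\,\rho(b)\,db.$$
The arguments of $f$ lie in the open unit cube. The function $f_h$ is smooth, and it is annihilated by $I$ because $I$ is homogeneous. On the cube, $|f_h-f|\le Lh\sqrt n$. On $\Omega$,
$$|f_h|\le L,\qquad|D^mf_h|\le CLh^{1-m}\quad(1\le m\le k).\tag{4}$$

A *$(j,p)$-form* $\eta$ is a family of Borel maps $\eta_S:\Omega\to(\Lambda^pW_S\otimes A_S^j)^*$, where $\eta_S$ is smooth on each fiber $\Omega\cap(v+W_S)$. No smoothness across fibers is required. Define
$$(\nabla\eta)_S(\mathbf w\otimes a)=\sum_l(-1)^l\big(\partial_{w_l}\eta_S(\mathbf w_{\hat l}\otimes a)-\eta_S(\mathbf w_{\hat l}\otimes w_la)\big),$$
$$(\phi^*\eta)_U(\mathbf w\otimes a)=\sum_{S\supseteq U}\eta_S(\mathbf w\otimes\phi_{SU}a).$$
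The operator $\nabla$ raises $p$ and $\phi^*$ lowers $j$. The latter preserves smoothness on fibers because $W_U\subseteq W_S$. The two operators commute, and each squares to zero.

Put $c_0=1$ and $c_{j+1}=(-1)^jc_j$. Define smooth $(j,j)$-forms by
$$\omega^j_S(\mathbf w\otimes a)=c_j\,\pi(1\otimes\mathbf w\otimes a)(D)f_h.$$
Since $\pi$ kills the coboundaries of elements of $K^{j,j+1}$, and $\pi(e)=1$,
$$\nabla\omega^j=\phi^*\omega^{j+1},\qquad\sum_i\omega^0_{\{i\}}(e_i)=f_h.\tag{5}$$
If $a$ has degree $d$, then $\omega_S^j(\mathbf w\otimes a)$ is a combination of derivatives of $f_h$ of order exactly $j+d$. By Lemma A.1(a), this order is at most $|S|-1$.

For $p\ge1$ and a base point $b$ in a fiber, define on that fiber
$$(H_b\eta)_S(v)(\mathbf w\otimes a)=\int_0^1(1-s)^{p-1}\,\eta_S\big((1-s)v+sb\big)\big(((v-b)\wedge\mathbf w)\otimes\exp(s(v-b))\,a\big)\,ds.$$
The exponential is a finite sum, since $v-b\in W_S$ acts nilpotently on $A_S^j$. The substitution $a\mapsto\exp(-(v-b))a$ turns $\nabla$ into the exterior derivative on the fiber, and it turns $H_b$ into the usual Poincaré operator. Therefore
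$$\nabla H_b+H_b\nabla=\mathrm{Id}\qquad(p\ge1).\tag{6}$$

### A.4. Eliminating sets with no common direction

Call $S$ *full* if $W_S=\mathbb R^n$, or equivalently if the row spaces indexed by $S$ meet only in $0$. Supersets of full sets are full. Singletons are not full, and every set that is not full has size at most $\kappa$.

For full $S$ the fiber is all of $\Omega$, so we may use the average $\bar H=\int\rho(b)H_b\,db$. It satisfies (6). On full components it commutes with $\phi^*$, because the maps between full sets are $P$-linear.

Let $\alpha_S^j=\bar H\omega_S^j$ for full $S$ and $j\ge1$, and let $\alpha_S^j=0$ otherwise. Put
$$\tilde\omega^j=\omega^j-\nabla\alpha^j-\phi^*\alpha^{j+1}.$$
Both identities in (5) hold for $\tilde\omega$, the second because $\phi e=0$. We claim that
$$\|\tilde\omega^j\|_\infty\le CL\,b_\kappa(h).\tag{7}$$

For full $S$ there is no component with $j=0$. For $j\ge1$, (5) and (6) give
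$$\tilde\omega_S^j=\bar H(\nabla\omega^j-\phi^*\omega^{j+1})_S=0.$$

Now let $U$ not be full. Evaluate $\tilde\omega_U^j$ on a basis element $\mathbf w\otimes a$ with $\deg a=d$, so that $j+d\le\kappa-1$. The term $\omega^j_U$ obeys (7) by (4). Expanding the exponential writes $(\phi^*\alpha^{j+1})_U$ as a finite sum of terms
$$\int_0^1(1-s)^js^l\int\rho(b)\,G(v-b)\,(\partial^\gamma f_h)((1-s)v+sb)\,db\,ds,\qquad|\gamma|=j+1+d+l,$$
where $l\ge0$ and $G$ is a polynomial that depends only on the matrices and the chosen indices.

By (4), the inner integral is at most $CLh^{1-|\gamma|}$ in absolute value. Integrating by parts $|\gamma|-1$ times in $b$ also bounds it by $CLs^{1-|\gamma|}$. So each term is at most
$$CL\int_0^1s^l\max(s,h)^{-(j+d+l)}\,ds\le CL\int_0^1\max(s,h)^{1-\kappa}\,ds\le2CL\,b_\kappa(h).$$
This proves (7).

Suppose that $f$ has derivatives up to order $\kappa$ bounded by $L$. Then so does $f_h$, and $\omega_U^j$ is bounded by $CL$. Since $|\gamma|\le\kappa+l$, at most $l$ integrations by parts bound the inner integral by $CLs^{-l}$. In this case (7) holds with $1$ in place of $b_\kappa(h)$.

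### A.5. Integration along fibers

Let $H$ apply $H_b$ on each fiber, with $b$ the centroid of that fiber. The centroid lies in the fiber by convexity, and it is a Borel function of $v$ by Fubini's theorem. So $H$ maps bounded forms to forms and satisfies (6). Also $\|H\eta\|_\infty\le C\|\eta\|_\infty$, however thin the fibers are.

Set $\eta^k=0$, noting that all $A_S^k$ vanish. For $j=k-1,\dots,0$ define
$$\eta^j=\tilde\omega^j-\phi^*H\eta^{j+1}.$$
Clearly $\phi^*\eta^j=\phi^*\tilde\omega^j$. If $\nabla\eta^{j+1}=0$, then (5) and (6) give
$$\nabla\eta^j=\phi^*\tilde\omega^{j+1}-\phi^*\eta^{j+1}=0.$$
By induction, $\nabla\eta^0=0$ and $\|\eta^0\|_\infty\le C\max_j\|\tilde\omega^j\|_\infty$.

The equation $\nabla\eta^0=0$ says that $\eta^0_{\{i\}}(e_i)$ is constant on the fibers of $M_i$. It therefore equals $g_i(M_iv)$, where $g_i$ is the Borel function obtained by evaluating at centroids and is set to zero outside $M_i\Omega$. Finally, $\phi e=0$ gives $\sum_ig_i(M_iv)=f_h(v)$. Together with (7) and the bound on $|f_h-f|$, this proves the theorem. ∎

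## B. Proofs of Theorems 4.2 and 4.3

Let $B_t$ be the event that $E_{\ell,\lambda_t}>\beta\varepsilon(\ell/\lambda_t)$ for some integer $\ell\in[\lambda_t,t]$. By (1),
$$\sum_t\Pr[B_t]\le\sum_t2t(t+1)^{-3}<2.$$
Outside $B_t$, any action played by Step 1 is optimal. A single time step costs at most $2L$.

For Theorem 4.2, note that a round starts at time $t'$ only if $\ell<\ell_{t'}$, and that $\ell_t$ is nondecreasing. Hence exploration takes at most $k\ell_T$ steps, and Step 2 is used at time $t$ only when $\ell=\ell_t$. Its cost is then at most $2E_{\ell_t,1}$. Integrating (1) gives
$$\mathbb E\,E_{\ell_t,1}\le2\beta\varepsilon(\ell_t)\le2\beta\ell_t/t.$$
Summing the costs of the three steps proves the bound.

For Theorem 4.3, decisions made at times $t$ when $B_t$ holds account for at most $2k$ steps in expectation. Outside $B_t$, if $\ell\ge\tau_\Delta\lambda_t$, the optimal action leads by at least
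$$\Delta-2\beta\varepsilon(\ell/\lambda_t)>2\beta\varepsilon(\ell/\lambda_t),$$
so Step 1 applies. The remaining decisions therefore include at most $\tau_\Delta\lambda_T+1$ rounds and at most $t_\Delta$ uses of Step 2. ∎

## C. Proof of Theorem 3.3

Let $\sigma$ contain all actions with nonzero matrices. By hypothesis, there are $q\in I_\sigma$ and $\psi\in C_c^\infty((0,1)^n)$ such that, for $d\mu=q(-D)\psi\,dv$, the numbers $m_x=\int r(x,v)\,d\mu$ are not all equal on $\mathcal X_0$. The Fourier transform of $\mu$ vanishes on every $V_x$. Hence $\mu$ has total mass zero, and its image under every $M_x$ is zero.

Choose $x,x'\in\mathcal X_0$ with $m_x\ne m_{x'}$. By minimality, each of them is the unique best member of $\mathcal X_0$ under some distribution. This remains true after a small multiple of the uniform distribution is mixed into both.

Consider the segment joining these two distributions. If all optimal members of $\mathcal X_0$ shared one value of $m$ at each point, that value would be locally constant, and hence constant. So at some $p$ on the segment there are optimal actions $y,y'$ with $m_y>m_{y'}$.

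Since $p$ dominates a multiple of the uniform distribution, $p_\pm=p\pm\epsilon\mu$ are distributions for small $\epsilon>0$. They produce identical feedback laws. Compare any action with $y$ under $p_+$ and with $y'$ under $p_-$. Its two gaps sum to at least $\epsilon(m_y-m_{y'})$. Thus $R^*(T)\ge\epsilon(m_y-m_{y'})T/2$. ∎

## D. Proof of Theorem 4.4

Each game has two actions without feedback, with rewards $f(v)$ and $1/4$. Here $f\ge0$ is Lipschitz and its range contains $[0,1]$. All other actions are observers and have reward $-1$. We write $M_i\mu$ for the image of a measure $\mu$ under $M_i$.

**Lemma D.1.** *Let $p_0$ be a distribution with $\int f\,dp_0\le1/2$. Let $\mu$ be a signed measure with total mass zero and $|\mu|\le p_0$. Suppose that*
$$\delta=\Big|\int f\,d\mu\Big|>0,\qquad\int\Big(\frac{dM_i\mu}{dM_ip_0}\Big)^2dM_ip_0\le J\quad\text{for all }i.$$
*Then there are distributions $p_\pm$, each with gap $\delta/4$, on which every algorithm satisfies*
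$$R_+(T)+R_-(T)\ge\frac{\delta T}{16}\,e^{-JR_+(T)}.$$
*Consequently $R^*(T)\ge\min\{1/J,\ \delta T/(32e)\}$. If both regrets are $T^{o(1)}$, then $\liminf_TR_+(T)/\ln T\ge1/J$.*

*Proof.* We may assume $\int f\,d\mu>0$. Choose a distribution $p_1$ with $\int f\,d(p_0+p_1)=1/2$, and set $p_\pm=(p_0+p_1)/2\pm\mu/4$. These two distributions have different optimal actions.

Since $p_-\ge p_0/4$, we have $\mathrm{KL}(M_ip_+\|M_ip_-)\le\chi^2(M_ip_+\|M_ip_-)\le J$. Each play of an observer costs at least $1$. By the chain rule, the divergence between the two histories is at most $JR_+(T)$.

Let $A$ be the event that the action with reward $f$ is played at least $T/2$ times. Then
$$R_+(T)+R_-(T)\ge\frac{\delta T}8\big(\Pr{}_+[A^c]+\Pr{}_-[A]\big).$$
The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) bounds the sum of probabilities below by $\frac12e^{-\mathrm{KL}}$. ∎

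**Overlap 1.** Take the three coordinate observers and $f=v_1$. Let $p_0$ be uniform on $\{(0,0,0),(1,0,0)\}$, and let $\mu$ give these points masses $-h$ and $h$. Then $\delta=h$ and $J=4h^2$. Choose $h=T^{-1/3}$.

For the remaining cases we use the coordinates
$$z=v_1+v_2,\qquad y=v_1+2v_2,\qquad w=v_3.$$
On the cube, $z\le y\le2z$. Conversely, every point with $0\le z\le1$, $z\le y\le2z$ and $0\le w\le1$ lies in the cube. Fix a nonzero smooth function $\chi$, supported in $[\frac13,\frac23]$, with $0\le\chi\le1$. The parameter $h$ is sufficiently small, and $f$ is defined to be $0$ where $z=0$.

**Overlap $\kappa\ge3$.** For $i=0,\dots,\kappa-1$, observer $i$ reports $(z,\,w+iy)$. Any two of the row spaces meet exactly in the line spanned by $z$. For $\alpha\in[1,\kappa-1]$ let
$$f=z^\alpha\Big(\frac yz\Big)^{\kappa-1}=\sum_{i=0}^{\kappa-1}\frac{(-1)^{\kappa-1-i}}{i!\,(\kappa-1-i)!}\,z^{\alpha-\kappa+1}(w+iy)^{\kappa-1}.\tag{8}$$
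The first expression has bounded gradient, so $f$ is Lipschitz. The second is a finite-difference identity. Its summands are smooth ridge functions on the open cube, so $f$ is observable.

Let $p_0$ be uniform on $\{4h\le z\le5h,\ 6h\le y\le7h,\ 0\le w\le1\}$. Let $\psi$ be the Legendre polynomial of degree $\kappa-1$ on $[6,7]$, normalized so that $|\psi|\le1$. Put $\mu=\psi(y/h)\chi(w)\,p_0$. Then $\mu$ has total mass zero, and $\delta=\Theta(h^\alpha)$ because $\int_6^7b^{\kappa-1}\psi(b)\,db\ne0$.

At a feedback value $(z,u)$,
$$\frac{dM_i\mu}{dM_ip_0}=\frac{\int_6^7\psi(b)\,\chi(u-ihb)\,db}{\int_6^7\mathbf 1[0\le u-ihb\le1]\,db}.$$
The denominator equals $1$ wherever the numerator is nonzero. Taylor's theorem and the orthogonality of $\psi$ to lower degrees bound the numerator by $O(h^{\kappa-1})$. So $J=O(h^{2\kappa-2})$. With $h=T^{-1/(2\kappa-2+\alpha)}$, Lemma D.1 gives
$$R^*(T)=\Omega\big(T^{(2\kappa-2)/(2\kappa-2+\alpha)}\big).$$

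For the matching upper bound, multiply each summand of (8) by $\mathbf 1[z\ge h]$. The bias is $O(h^\alpha)$ and the summands are $O(h^{\alpha-\kappa+1})$. Exploring for $\lceil h^{2-2\kappa}\rceil$ rounds and then committing gives regret $O(h^{2-2\kappa}+Th^\alpha)$, which has the same order.

Taking $\alpha=1$ gives $\Gamma_\kappa$. Varying $\alpha$ gives the last claim of the theorem.

**Overlap 2.** The three observers report $(z,w)$, $(z,w+y)$ and $y$. Only the first two row spaces share a nonzero vector. Let
$$f=y\ln(y/z)=w\ln z-(w+y)\ln z+y\ln y.$$
As before, the first expression shows that $f$ is Lipschitz and the second that it is observable.

We spread the perturbation over all scales between $h$ and $1$. Let $\vartheta$ be a smooth probability density supported in $(1,2)$. Let $\theta$ be smooth, supported in $[h,\frac14]$ and equal to $1$ on $[2h,\frac18]$, with $0\le\theta\le1$ and $|\theta'(z)|\le C/z$. Define
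$$\Phi(y,z)=\frac{h\,\theta(z)}z\,\vartheta(y/z).$$
Then
$$\int\Phi\,dy=h\theta(z),\qquad|\partial_z\Phi|\le Ch/z^2,\qquad|\partial_y\partial_z\Phi|\le Ch/z^3.$$

Let $p_0$ have density proportional to $h/z^3+1/z$ on $\{h\le z\le\frac14,\ z\le y\le2z,\ 0\le w\le1\}$. Its normalizing constant is $\Theta(1)$, and $f<1/2$ on its support. Let $\mu$ have density $c\,\chi(w)\,\partial_y\partial_z\Phi$, where $c>0$ is independent of $h$ and small enough that $|\mu|\le p_0$.

Since $\partial_y\partial_zf=-1/z$, two integrations by parts give
$$\delta=c\,h\int\chi(w)\,dw\int\frac{\theta(z)}z\,dz=\Theta\big(h\ln(1/h)\big).$$

The images of $\mu$ under the first and third observers are zero. Under the second, its density at $(z,u)$ is
$$c\int\chi'(u-y)\,\partial_z\Phi\,dy=c\,h\,\theta'(z)\,\chi'(u)+O(h).$$
This is $O(1)$ for $z\in[h,2h]$ and $O(h)$ elsewhere. Wherever it is nonzero, $u-y\in[0,1]$ for all $y\in[z,2z]$, so the image of $p_0$ has density $\Theta(h/z^2+1)$ there. Each of the two ranges of $z$ contributes $O(h^2)$, and so $J=O(h^2)$. With $h=(T\ln T)^{-1/3}$, Lemma D.1 gives $R^*(T)=\Omega((T\ln T)^{2/3})$.

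In all three cases, Theorem 4.2 supplies the upper bound in (a). For (b), keep $h$ fixed as $T$ grows, and take $\alpha=1$ when $\kappa\ge3$. With $\Delta=\delta/4$, the estimates above give $1/J=\Omega(\tau_\Delta)$ as $h\to0$. The last statement of Lemma D.1 completes the proof. ∎
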